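# A short convergence proof for a feasible proximal bundle method in nonsmooth, nonconvex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang and Wu proposed a feasible proximal bundle method for semi-infinite programs with a nonsmooth, nonconvex objective. Their main theorem concerns a regular objective and an infinite run with bounded augmentation parameters. It states that every accumulation point is stationary for an upper bounding problem and, under a constraint qualification, is an approximate KKT point of the original problem. We give a short, self-contained proof. Its key step is a convex inequality that holds for each cutting plane and therefore survives aggregation. This replaces both the expansion of aggregates in past subgradients and the upper envelope model. The KKT conclusion turns out not to need regularity, and their second theorem does not need semismoothness. We read the subdivision update as their analysis does: it refines at least one subinterval and discards the aggregates. If the aggregates are kept, the theorems still hold except in one degenerate case, where we give a counterexample.

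**Keywords** Nonsmooth nonconvex optimization · Semi-infinite programming · Bundle methods · Aggregation

## 1 Introduction

We study the semi-infinite program

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T=[a,b]. \tag{1}
$$

Here $X\subset\mathbb R^n$ is nonempty, convex and compact, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and $g$ is twice continuously differentiable near $X\times T$.

Feasible points of (1) can be generated by replacing the constraints with finitely many stronger ones. Floudas and Stein [8] and Wang and Yuan [19] construct such restrictions with the $\alpha$BB technique [1]. Pang and Wu [18] combine the restriction of [19] with the redistributed bundle method [9, 10], which lets them treat nonsmooth objectives. Their main result is [18, Theorem 6], and [18, Theorem 7] adds an approximate local optimality property. Recent work on nonsmooth semi-infinite problems uses other algorithms [2, 16].

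The convergence analysis of a nonconvex bundle method has two parts. The first shows that the predicted decrease tends to zero, and it follows the convex theory [4, 13]. The second shows that limits of aggregate slopes are subgradients. This part is harder, because the cutting planes need not lie below the function and an aggregate may mix arbitrarily many old planes.

We know of two established approaches to the second part. One writes the aggregate as a convex combination of past subgradients, bounds the number of terms, and passes to the limit term by term. It goes back at least to Kiwiel [14]; see also [7, 10]. The other forms the upper envelope of all possible cutting planes, identifies its subdifferential, and controls its dependence on the stability center. It is due to Noll [17]; see also [5, 11]. The proof in [18] uses elements of both: Lemma 9 there expands the aggregates recursively, and Lemma 10 builds an envelope, most of whose properties are quoted from [11].

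Our proof uses neither construction. Let $K$ be the convex set in which the limiting slope should lie, and let $\epsilon>0$. When the center is near the accumulation point, a cutting plane with slope $s$ and error $c$ satisfies

$$
\operatorname{dist}(s,K)\le\epsilon+\Lambda c
$$

for some constant $\Lambda$. For small $c$ this follows from the closed graph of the subdifferential, and for the remaining $c$ from boundedness of the slopes. The inequality is convex in $(c,s)$, so aggregates satisfy it too. Letting $c\to0$ and then $\epsilon\to0$ completes the second part.

The use of $c$ as a measure of locality is classical [10, 14]. The split into a small term and a term that survives averaging is the device in the usual proof of Korovkin's theorem [15]. Convergence without regularity is also known for other bundle methods [12, 14]. Our contribution is the shorter argument. Apart from elementary convex analysis, it needs only two textbook facts about Clarke subdifferentials, and it uses no result of [18].

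Section 2 collects the background and describes the upper bounding problem. Section 3 states the algorithm, including two conventions on which the analysis in [18] relies. Section 4 proves convergence. Section 5 examines what happens without the conventions, and Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x;\rho)$ for a closed ball. The normal cone of $X$ at $x\in X$ is $N_X(x)=\{v\mid\langle v,y-x\rangle\le0\text{ for all }y\in X\}$. It is denoted by $\partial I_X(x)$ in [18].

## 2 Preliminaries

### 2.1 Background

For a locally Lipschitz function $\varphi$, let $\partial\varphi$ be the Clarke subdifferential and $\varphi^\circ(x;d)=\max_{\xi\in\partial\varphi(x)}\langle\xi,d\rangle$ the Clarke directional derivative. The function is *regular* at $x$ if the one-sided derivative $\varphi'(x;d)$ exists and equals $\varphi^\circ(x;d)$ for all $d$. We use the following facts [3, Sections 2.1 and 2.3].

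**(F1)** The sets $\partial\varphi(x)$ are nonempty, convex and compact. The map $\partial\varphi$ has closed graph and is bounded on compact sets.

**(F2)** A $C^1$ function is regular, and its gradient is its only subgradient. A maximum of finitely many functions regular at $x$ is regular at $x$. Its subdifferential there is the convex hull of the subdifferentials of the functions attaining the maximum.

### 2.2 Necessary conditions

Put $G(x)=\max_{t\in T}g(x,t)$.

**Definition 1** A point $x\in X$ with $G(x)\le0$ is an *$\epsilon$-KKT point* of (1) if

$$
0\in\partial f(x)+\sum_i\lambda_i\nabla_xg(x,t_i)+N_X(x),
$$

where the sum has at most $n+1$ terms, $\lambda_i\ge0$, $t_i\in T$, and $-\epsilon\le g(x,t_i)\le0$.

### 2.3 The relaxation of the lower level problem

Let $E=\{a=t_0<\dots<t_N=b\}$ be a subdivision of $T$. Each subinterval $T_u=[t_{u-1},t_u]$ carries a parameter $\alpha_u\ge0$ such that $\nabla_t^2g+\alpha_u\ge0$ on $X\times T_u$. We call $\alpha_u|T_u|^2/8$ the *margin* of $T_u$. Let $D(E,\alpha)$ be the largest margin. For $t\in E$, let $h(t)$ be the largest margin of a subinterval with endpoint $t$. Define

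$$
G(x,\alpha,E)=\max_{t\in E}\{g(x,t)+h(t)\}.
$$

The upper bounding problem is

$$
\min_{x\in X}f(x)\quad\text{s.t.}\quad G(x,\alpha,E)\le0, \tag{2}
$$

and its improvement function is

$$
H(y,x,\alpha,E)=\max\{f(y)-f(x),\,G(y,\alpha,E)\}.
$$

Subdifferentials of $H$ are taken in the first argument.

Fix an odd integer $q\ge3$. To *refine* $T_u$ is to split it into $q$ equal subintervals and give them admissible parameters not exceeding $\alpha_u$.

**Lemma 1** *The following hold on $X$.*

*(a) $G\le G(\cdot,\alpha,E)\le G+D(E,\alpha)$.*

*(b) Refinement does not increase $G(\cdot,\alpha,E)$.*

*Proof* Let $\tau_u$ be the midpoint of $T_u$. For $x\in X$ and $t\in T_u$,

$$
g(x,t)+\frac{\alpha_u}{2}(t-\tau_u)^2\le G(x,\alpha,E), \tag{3}
$$

because the left side is convex in $t$ and the inequality holds at both endpoints. This gives the first inequality in (a). The second follows from $h\le D(E,\alpha)$.

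Since $q$ is odd, every endpoint $t$ of a new subinterval of $T_u$ satisfies $|t-\tau_u|\ge|T_u|/(2q)$. The margin of that subinterval is therefore at most $\frac{\alpha_u}{2}(t-\tau_u)^2$, and (3) gives (b). □

For $x$ feasible in (2), put $A(x)=\{t\in E\mid g(x,t)+h(t)=0\}$ and

$$
K(x)=\operatorname{conv}\big(\partial f(x)\cup\{\nabla_xg(x,t)\mid t\in A(x)\}\big). \tag{4}
$$

This set is convex and compact. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ for (2) if some $z\in X$ satisfies $\langle\nabla_xg(x,t),z-x\rangle<0$ for all $t\in A(x)$.

**Lemma 2** *Let $x$ be feasible in (2).*

*(a) If $f$ is regular at $x$, then so is $H(\cdot,x,\alpha,E)$, and $\partial H(x,x,\alpha,E)=K(x)$.*

*(b) If $0\in K(x)+N_X(x)$ and MFCQ holds at $x$, then $x$ is a $D(E,\alpha)$-KKT point of (1).*

*Proof* Part (a) is (F2), applied to $f-f(x)$ and the functions $g(\cdot,t)+h(t)$, $t\in E$.

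For (b), take $S\in K(x)$ with $-S\in N_X(x)$. Write it as a convex combination $S=\lambda_0\xi+\sum_i\lambda_i\nabla_xg(x,t_i)$ with $\xi\in\partial f(x)$ and $t_i\in A(x)$. By Carathéodory's theorem, $n+1$ nodes suffice. If $\lambda_0=0$, MFCQ gives $\langle S,z-x\rangle<0$, contradicting $-S\in N_X(x)$. We may therefore divide by $\lambda_0$. Finally, $g(x,t_i)=-h(t_i)\in[-D(E,\alpha),0]$, and $G(x)\le0$ by Lemma 1(a). □

## 3 The numerical approach

We now recall the method of [18]. Iteration $k$ has a stability center $x^k$, trial points $y^j$ indexed by $j\in J_k^{ora}$, and a subdivision $E^k$ with parameters $\alpha^k$. Write

$$
G_k=G(\cdot,\alpha^k,E^k),\qquad\varphi_1^k=f-f(x^k),\qquad\varphi_2^k=G_k.
$$

A *cut* is a pair $(c,s)$, identified with the affine function $y\mapsto-c+\langle s,y-x^k\rangle$. We call $c$ its *error* and $s$ its *slope*.

For $i=1,2$ and $j\in J_k^{ora}$, the oracle supplies $\xi_{ij}\in\partial\varphi_i^k(y^j)$. With a fixed $\gamma>0$, the linearization errors and the *augmentation parameters* are

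$$
e_{ij}=\varphi_i^k(x^k)-\varphi_i^k(y^j)-\langle\xi_{ij},x^k-y^j\rangle,\qquad
\eta_i^k=\gamma+\max\Big\{0,\ \max_{j\in J_k^{ora},\ y^j\ne x^k}\frac{-2e_{ij}}{\|y^j-x^k\|^2}\Big\}.
$$

Linearizing $\varphi_i^k+\frac12\eta_i^k\|\cdot-x^k\|^2$ at $y^j$ gives the *oracle cut*

$$
s=\xi_{ij}+\eta_i^k(y^j-x^k),\qquad c=-\varphi_i^k(x^k)+e_{ij}+\tfrac12\eta_i^k\|y^j-x^k\|^2. \tag{5}
$$

Its value at $y^j$ is at least $\varphi_i^k(y^j)$, and the choice of $\eta_i^k$ ensures that

$$
c\ge-\varphi_i^k(x^k)+\tfrac\gamma2\|y^j-x^k\|^2. \tag{6}
$$

The model $\hat H_k$ is the maximum of these oracle cuts and of the stored aggregate cuts $(C^j,S^j)$, $j\in J_k^{agg}$. The next trial point $y^{k+1}$ is the minimizer over $X$ of

$$
\Psi_k(y)=\hat H_k(y)+\tfrac12\mu_k\|y-x^k\|^2.
$$

The optimality conditions of this convex problem provide a convex combination $(C^{k+1},S^{k+1})$ of the cuts active at $y^{k+1}$ such that

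$$
\langle S^{k+1}+\mu_k(y^{k+1}-x^k),\,y-y^{k+1}\rangle\ge0\quad\text{for all }y\in X. \tag{7}
$$

This is the new *aggregate cut*. It agrees with $\hat H_k$ at $y^{k+1}$. The predicted decrease is

$$
\delta_{k+1}=C^{k+1}+\mu_k\|y^{k+1}-x^k\|^2. \tag{8}
$$

These are the quantities in [18, (19), (24), (26)]. Taking $y=x^k$ in (7) gives

$$
\hat H_k(y^{k+1})=-C^{k+1}+\langle S^{k+1},y^{k+1}-x^k\rangle\le-\delta_{k+1}. \tag{9}
$$

**Algorithm 1** (Pang and Wu [18])

**Data.** $m\in(0,1)$, $tol_1\ge0$, $tol_2>0$, $0<\mu_{\min}\le\mu_0\le\mu_{\max}$, and $i_{n\max}>0$.

**Step 0** (Initialization) Obtain $(\alpha^0,E^0)$ and $x^0=y^0\in X$ with $G_0(x^0)\le0$. Set $J_0^{ora}=\{0\}$, $J_0^{agg}=\emptyset$ and $k=0$.

**Step 1** (Subproblem) Compute $y^{k+1}$, $(C^{k+1},S^{k+1})$ and $\delta_{k+1}$. Stop if $\delta_{k+1}\le tol_1$ and $D(E^k,\alpha^k)\le tol_2$.

**Step 2** (Bundle management) For both index sets, choose $\{k+1\}\subseteq J_{k+1}\subseteq J_k\cup\{k+1\}$.

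**Step 3** (Descent test) If $H(y^{k+1},x^k,\alpha^k,E^k)\le-m\delta_{k+1}$, iteration $k$ is *serious*: set $x^{k+1}=y^{k+1}$ and $J_{k+1}^{agg}=\emptyset$, and choose $\mu_{k+1}\in[\mu_{\min},\mu_{\max}]$. Otherwise it is *null*: set $x^{k+1}=x^k$ and choose $\mu_{k+1}\in[\mu_k,\mu_{\max}]$.

**Step 4** (Subdivision update) An update takes place if $D(E^k,\alpha^k)>tol_2$ and either iteration $k$ is serious or the current run of null iterations is longer than $i_{n\max}$. It refines selected subintervals whose margins exceed $tol_2$. Otherwise the subdivision and its parameters are kept. Increase $k$ by one and go to Step 1.

The formulas of [18] also contain the term $\max\{G_k(x^k),0\}$, which vanishes by Lemma 3 below. That paper further specifies how to find $x^0$, keeps the center in the bundle, and requires certain subintervals to be selected. Our proof does not depend on these choices.

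We make explicit two conventions that are absent from the printed algorithm but underlie its analysis.

**(C1)** Every update refines at least one subinterval.

**(C2)** If the subdivision changes at iteration $k$, then $J_{k+1}^{agg}=\emptyset$.

Convention (C1) yields the bound $D(\bar E,\bar\alpha)\le tol_2$ below, which is asserted without proof in [18, Lemma 5]. Convention (C2) is used at the start of the proof of [18, Lemma 9]. Both are in force until Section 5.

**Lemma 3** *In an infinite run, $G_k(x^k)\le0$ for all $k$, and all cuts have nonnegative error. Moreover, $(\alpha^k,E^k)$ equals a fixed pair $(\bar\alpha,\bar E)$ from some first index $k_E$ on, and $D(\bar E,\bar\alpha)\le tol_2$.*

*Proof* Suppose $G_l(x^l)\le0$ for all $l\le k$. By (6), the oracle cuts formed so far have nonnegative error, and so do their convex combinations. Thus $\delta_{k+1}\ge0$, and either outcome of Step 3 gives $G_k(x^{k+1})\le0$. Lemma 1(b) then gives $G_{k+1}(x^{k+1})\le0$.

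Only subintervals with margin above $tol_2$ are refined, and each piece has at most $1/q^2$ of the margin of its parent. Hence there are finitely many refinements. If $D(\bar E,\bar\alpha)>tol_2$, another update would occur after $k_E$, and by (C1) it would change the subdivision. □

## 4 Convergence

Throughout this section, the run is infinite and $\{\eta_1^k\}$, $\{\eta_2^k\}$ are bounded. By (5), (F1), Lemma 3 and compactness of $X$, the slopes of all oracle cuts have norm at most some $M$. The same bound then holds for the aggregates. We write $\bar G=G(\cdot,\bar\alpha,\bar E)$, and $K(x)$ refers to $(\bar\alpha,\bar E)$.

The first lemma is the classical bundle argument [4, 13], which also appears in [18, Lemmas 6–8]. As is common in the convex case (see, e.g., [6]), we measure progress during null steps by the optimal value of the subproblem.

**Lemma 4** *If there are infinitely many serious iterations, then $\delta_{k+1}\to0$ along them. Otherwise $\delta_{k+1}\to0$ along the whole sequence.*

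*Proof* A serious iteration lowers $f(x^k)$ by at least $m\delta_{k+1}\ge0$, a null iteration leaves it unchanged, and $f$ is bounded on $X$. This proves the first claim.

For the second, consider $k\ge k_E$ beyond the last serious iteration, so that $x^k=\bar x$ is fixed. Put $w_k=-\Psi_k(y^{k+1})$ and $r_k=\|y^{k+2}-y^{k+1}\|$. By (9) and (8),

$$
w_k\ge\delta_{k+1}-\tfrac12\mu_k\|y^{k+1}-\bar x\|^2\ge\tfrac12\delta_{k+1}\ge0. \tag{10}
$$

The next model contains the new aggregate cut, and $\mu_{k+1}\ge\mu_k$. Hence, for $y\in X$,

$$
\Psi_{k+1}(y)\ge-C^{k+1}+\langle S^{k+1},y-\bar x\rangle+\tfrac12\mu_k\|y-\bar x\|^2\ge-w_k+\tfrac12\mu_k\|y-y^{k+1}\|^2.
$$

The last step expands the quadratic at $y^{k+1}$ and uses (7). With $y=y^{k+2}$ we get $w_{k+1}\le w_k-\frac12\mu_{\min}r_k^2$. So $w_k$ decreases to some $w\ge0$, and $r_k\to0$.

The next model also contains the oracle cuts at $y^{k+1}$. Since the descent test failed, $\hat H_{k+1}(y^{k+1})\ge H(y^{k+1},\bar x,\bar\alpha,\bar E)>-m\delta_{k+1}$. By (10) and $m<1$,

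$$
\Psi_{k+1}(y^{k+1})\ge-m\delta_{k+1}+\tfrac12\mu_k\|y^{k+1}-\bar x\|^2\ge-mw_k.
$$

On $X$, the function $\Psi_{k+1}$ is Lipschitz with constant $L=M+\mu_{\max}\operatorname{diam}X$. Therefore $w_{k+1}\le mw_k+Lr_k$. In the limit $w\le mw$, so $w=0$, and (10) gives $\delta_{k+1}\to0$. □

The next lemma takes the place of the expansion of the aggregates and the envelope model.

**Lemma 5** *Let $\bar x\in X$ satisfy $\bar G(\bar x)\le0$, and let $\epsilon>0$. There are $\beta>0$ and $\Lambda\ge0$ such that*

$$
\operatorname{dist}(S^{k+1},K(\bar x))\le\epsilon+\Lambda C^{k+1}\quad\text{whenever }k\ge k_E\text{ and }\|x^k-\bar x\|\le\beta.
$$

*Proof* Write $K=K(\bar x)$ and consider only iterations $k\ge k_E$. Take any sequence of oracle cuts whose centers tend to $\bar x$ and whose errors tend to $0$. By (6), their trial points tend to $\bar x$. Also by (6), if infinitely many of them are cuts of $\bar G$, then $\bar G(\bar x)=0$, and so $\partial\bar G(\bar x)\subseteq K$ by (F2). By (5), (F1) and boundedness of $\eta_i^k$, every accumulation point of their slopes lies in $K$.

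Since the slopes are bounded, there is thus a $\beta>0$ such that $\operatorname{dist}(s,K)\le\epsilon$ for every oracle cut $(c,s)$ with center in $B(\bar x;\beta)$ and $c\le\beta$. If instead $c>\beta$, then $\operatorname{dist}(s,K)\le\Lambda c$ with $\Lambda=(M+\operatorname{dist}(0,K))/\beta$. So every oracle cut with center in $B(\bar x;\beta)$ satisfies

$$
\operatorname{dist}(s,K)\le\epsilon+\Lambda c. \tag{11}
$$

Because $K$ is convex, (11) is preserved by convex combinations of pairs $(c,s)$. By Step 3 and (C2), every stored aggregate was formed at the current center and no earlier than iteration $k_E$. By induction on $k$, the aggregates formed at centers in $B(\bar x;\beta)$ satisfy (11) as well. □

**Theorem 1** *Suppose that Algorithm 1, with (C1) and (C2), generates an infinite run in which $\{\eta_1^k\}$ and $\{\eta_2^k\}$ are bounded. Let $\bar x$ be*

*(i) any accumulation point of $\{x^k\}$, if there are infinitely many serious iterations;*

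*(ii) the last stability center, otherwise.*

*Then $\bar x$ is feasible for (1) and for (2) with $(\bar\alpha,\bar E)$, and $0\in K(\bar x)+N_X(\bar x)$. If $f$ is regular at $\bar x$, then*

$$
0\in\partial H(\bar x,\bar x,\bar\alpha,\bar E)+N_X(\bar x).
$$

*If MFCQ holds at $\bar x$ for (2) with $(\bar\alpha,\bar E)$, then $\bar x$ is a $tol_2$-KKT point of (1), whether or not $f$ is regular.*

*Proof* Lemmas 1(a) and 3 give $G(\bar x)\le\bar G(\bar x)\le0$.

By Lemma 4, there is a subsequence along which $x^k\to\bar x$ and $\delta_{k+1}\to0$. In case (i), we obtain it from any subsequence with $x^k\to\bar x$ by advancing each index to the first serious iteration at or after it, which does not change the center.

Along this subsequence, (8) gives $C^{k+1}\to0$ and $y^{k+1}-x^k\to0$. We may also assume that $S^{k+1}\to\bar S$. Lemma 5 gives $\operatorname{dist}(\bar S,K(\bar x))\le\epsilon$ for every $\epsilon>0$. Passing to the limit in (7) as well, we obtain

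$$
\bar S\in K(\bar x),\qquad\langle\bar S,y-\bar x\rangle\ge0\quad\text{for all }y\in X. \tag{12}
$$

Thus $0\in K(\bar x)+N_X(\bar x)$. The remaining claims follow from Lemma 2 and $D(\bar E,\bar\alpha)\le tol_2$. □

For regular $f$ and $tol_1=0$, this is [18, Theorem 6]. We now deduce [18, Theorem 7] from it, without the semismoothness assumed there.

**Theorem 2** *In the setting of Theorem 1, let $f$ be regular at $\bar x$. For each $\epsilon>0$ there is $\rho>0$ such that*

$$
\max\{f(y)-f(\bar x),\,\bar G(y)\}\ge-\epsilon\|y-\bar x\|\quad\text{for all }y\in X\cap B(\bar x;\rho). \tag{13}
$$

*In particular, $f(y)\ge f(\bar x)-\epsilon\|y-\bar x\|$ for every such $y$ with $G(y)<-(\rho\epsilon+tol_2)$.*

*Proof* Let $\varphi=H(\cdot,\bar x,\bar\alpha,\bar E)$, so that $\varphi(\bar x)=0$. If (13) fails for every $\rho$, there are points $z_l\in X\setminus\{\bar x\}$ with $z_l\to\bar x$ and $\varphi(z_l)<-\epsilon\|z_l-\bar x\|$. We may assume that $(z_l-\bar x)/\|z_l-\bar x\|\to d$. Lemma 2(a) and (12) give

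$$
\varphi'(\bar x;d)=\varphi^\circ(\bar x;d)\ge\langle\bar S,d\rangle\ge0.
$$

But $\varphi$ is Lipschitz near $\bar x$, so $\varphi'(\bar x;d)=\lim_l\varphi(z_l)/\|z_l-\bar x\|\le-\epsilon$. This contradiction proves (13).

If $y\in X\cap B(\bar x;\rho)$ and $G(y)<-(\rho\epsilon+tol_2)$, then $\bar G(y)<-\rho\epsilon\le-\epsilon\|y-\bar x\|$ by Lemmas 1(a) and 3. The first term of the maximum must therefore satisfy the bound in (13). □

## 5 The two conventions

Convention (C1) was used only to obtain $D(\bar E,\bar\alpha)\le tol_2$. Without it, both theorems hold with $D(\bar E,\bar\alpha)$ in place of $tol_2$ in their conclusions. In particular, they hold as stated for every run whose final subdivision satisfies this bound. In [18], the bound is part of the definition of $(\bar\alpha,\bar E)$.

Convention (C2) matters only in a degenerate case.

**Proposition 1** *Without (C2), Theorems 1 and 2 remain true for every run, except possibly those in which $G_0(x^0)=0$ and $x^k=x^0$ for all $k$.*

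*Proof* Only Lemma 5 used (C2). If some iteration $k\ge k_E$ is serious, it discards the aggregates, and we replace $k_E$ by $k+1$.

Otherwise the center equals $\bar x$ from $k_E$ on. The aggregates may now also involve finitely many old oracle cuts. These were formed at the center $\bar x$, at iterations $l<k_E$ that come after all serious iterations. The proof of (11) covers the old cuts of $f$, because they do not involve the subdivision.

Consider the old constraint cuts. An iteration that moves the center has $\delta_{k+1}>0$ by (8), so it gives $G_{k+1}(x^{k+1})<0$. An iteration that does not move the center cannot increase $G_k(x^k)$, by Lemma 1(b). Outside the excepted case, we therefore have $G_l(\bar x)<0$ for the iterations $l$ in question. By (6), the old constraint cuts have positive errors. Choose $\beta$ smaller than these finitely many errors. Then (11) holds for these cuts too, and the proof proceeds as before. □

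In the excepted case the conclusion can fail, so [18, Theorem 6] does need a convention such as (C2).

**Example 1** Let $X=[-1,1]^2$, $T=[-1,1]$, and

$$
f(x)=\max\{x_2,\,-x_1-x_2\},\qquad g(x,t)=tx_1-1.
$$

Take $tol_1=0$, $tol_2<1$, $q=3$ and $\mu_k=1$. Start with three equal subintervals, use $\alpha_u=18$ throughout, and refine all subintervals at each update. Then $G_k(x)=|x_1|-1+D(E^k,\alpha^k)$ and $G_0(x)=|x_1|$. The origin is a Slater point of (1) and minimizes $G_0$, so the initialization in [18] may return $x^0=0$. By convexity, $\eta_i^k=\gamma$.

At the origin, use the subgradient $(0,1)$ for $f$ and $(1,0)$ for $G_k$. The first aggregate is $C^1=0$, $S^1=(\frac12,\frac12)$. Keep all oracle indices and all aggregates, in violation of (C2).

We show by induction that $y^{k+1}\ne0$ and that iteration $k$ is null. Assume this for all earlier iterations. By (6), the only oracle cuts with zero error come from $y^0$. Hence every cut with zero error, aggregates included, has its slope in the segment joining $(1,0)$ and $(0,1)$. If $y^{k+1}=0$, then $C^{k+1}=-\hat H_k(0)=0$, while (7) gives $S^{k+1}=0$, which is not in that segment. So $y^{k+1}\ne0$ and $\delta_{k+1}>0$. By (9),

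$$
\langle S^1,y^{k+1}\rangle\le\hat H_k(y^{k+1})<0.
$$

It follows that $f(y^{k+1})\ge-2\langle S^1,y^{k+1}\rangle>0=f(0)$, so iteration $k$ is null.

The run never stops, and its last center is the origin. There $\bar G(0)\le tol_2-1<0$ and $N_X(0)=\{0\}$. Consequently

$$
\partial H(0,0,\bar\alpha,\bar E)+N_X(0)=\operatorname{conv}\{(0,1),(-1,-1)\},
$$

which does not contain $0$.

## 6 Conclusions

For infinite runs with bounded augmentation parameters, and under conventions (C1) and (C2), the convergence theorem of Pang and Wu follows from two facts. The predicted decrease tends to zero along a suitable subsequence, and the convex inequality (11) passes from oracle cuts to aggregates. In that theorem, regularity of $f$ serves only to identify $K(\bar x)$ with the subdifferential of the improvement function. For regular $f$, approximate local optimality then follows from stationarity, with no further analysis of the algorithm.
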